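\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{On the Excess Time of Boundedly Rational User Equilibria: A Short Proof Using Sign Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Boundedly Rational User Equilibrium, each driver takes a route at most $\epsilon$ slower than the fastest one. For static non-atomic routing with continuous nondecreasing edge latencies, Massicot and Langbort proved that the average travel time then exceeds its exact equilibrium value by at most $L\epsilon+o(\epsilon)$, where $L$ depends only on the graph. We give a short elementary proof. The difference of two flows has one of finitely many sign patterns, and it suffices to test the equilibrium conditions against one fixed vector per pattern. No limit, compactness argument or auxiliary network is involved. In the same model, the proof also shows that the term $o(\epsilon)$ can be dropped for a suitable $L$ depending only on the graph, and that the bound then holds for every $\epsilon$ and for each individual driver.
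\end{abstract}

\end{frontmatter}

\section{Introduction}

The standard prediction for traffic on a congested network is the User Equilibrium (UE) of \citet{wardrop}, in which only fastest routes carry flow. Such a flow exists whenever latencies are continuous and nondecreasing \citep{beckmann}. Since drivers tend to ignore small differences in travel time, one may ask only that each route in use be within $\epsilon$ of the fastest. This gives the Boundedly Rational User Equilibria ($\epsilon$-BRUE) studied by \citet{di}. A tolerant driver also slows down other drivers, who reroute in turn, so the resulting delay can be much larger than $\epsilon$.

Several works quantify this effect for a multiplicative tolerance. \citet{cks} compare approximate equilibria with the social optimum. \citet{ks}, \citet{tk} and \citet{cj} compare them with exact equilibria, with bounds that depend on the size or structure of the network or on the class of latencies. For smooth convex latencies, \citet{lcj} bound the error in total cost through the aggregate equilibrium gap and the slopes of the latencies.

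For an additive tolerance, any number of trips and arbitrary continuous nondecreasing latencies, the main theorem of \citet{ml} bounds the average excess time by $L\epsilon+o(\epsilon)$, with $L$ depending on the graph alone. It also gives a bound $M\epsilon$, with $M$ allowed to depend on latencies and demand. Their proof, the only one we know of, follows a sequence of flows converging to a UE and uses semicontinuity to control their supports. It then minimizes a function over a compact set of cost perturbations, and shows that the minimum is positive by constructing new latencies and invoking the uniqueness of equilibrium costs. A further compactness argument yields $M$.

In this article, we obtain both statements from a single chain of inequalities. The conclusion is somewhat stronger: one constant, depending only on the graph, serves as both $L$ and $M$, and it bounds the change in travel time of every driver.

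Two ingredients are already present in \citet{ml}. The uniformity of their constant comes from the finiteness of supports and sign vectors, and they separately record a variational inequality for $\epsilon$-BRUE. Our observation is that the computation behind such an inequality sees the difference of two flows only through its signs, so that this difference can be replaced with a vector chosen in advance. Replacing a vector with a better-scaled one of compatible signs is a familiar device in linear and integer programming \citep{cgst,ft,env}. The uniformity in the latencies is also akin to the weight-independent bounds on weighted projections of \citet{stewart} and \citet{oleary}. None of these results is used below.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:welfare} states the theorem, explains the idea, and adds an explicit value for the constant. Section~\ref{sec:signals} draws a consequence for public signals. The proofs are in the appendix, where that of the theorem comes first and relies only on the definitions.

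\section{Formal model}
\label{sec:model}

\subsection{Networks and flows}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph. A \emph{trip} is a pair $t=(a,b)$ of distinct vertices for which the set $\mathcal P_t$ of simple paths from $a$ to $b$ is nonempty. We write $\mathcal T$ for the set of all trips and $\mathcal P=\bigsqcup_{t\in\mathcal T}\mathcal P_t$.

A \emph{network} $(\mathcal G,c,d)$ consists of $\mathcal G$, a continuous nondecreasing latency $c_e\colon\mathbb R_+\to\mathbb R_+$ for each edge, and a nonzero demand $d\in\mathbb R_+^{\mathcal T}$. \citet{ml} specify a positive demand on a subset of the trips. Giving demand zero to the other trips affects none of the quantities we bound, and makes $\mathcal T$ and $\mathcal P$ depend on $\mathcal G$ only.

For any $h\in\mathbb R^{\mathcal P}$ and $e\in\mathcal E$, put $h_e=\sum_{P\ni e}h_P$. The set $\mathcal F_d$ of \emph{flows} consists of those $g\in\mathbb R_+^{\mathcal P}$ with $\sum_{P\in\mathcal P_t}g_P=d_t$ for every $t$. Under a flow $g$, the travel time of a path and the social cost are
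\[
  c_P(g)=\sum_{e\in P}c_e(g_e),\qquad
  \Psi(g)=\sum_{P\in\mathcal P}g_Pc_P(g).
\]
Throughout, $x^+=\max(x,0)$.

\subsection{Exact and boundedly rational equilibria}

Define the shortest time of a trip $t$ and the \emph{regret} of a path $P\in\mathcal P_t$ by
\[
  m_t(g)=\min_{Q\in\mathcal P_t}c_Q(g),\quad
  r_P(g)=c_P(g)-m_t(g)\geq0.
\]
The largest regret of a path in use is
\[
  \varepsilon(g)=\max_{P\colon g_P>0}r_P(g).
\]

\begin{defn}
A flow $g$ is an \emph{$\epsilon$-BRUE} if $\varepsilon(g)\leq\epsilon$, and a \emph{UE} if $\varepsilon(g)=0$.
\end{defn}

Given a UE $f$, the \emph{average excess time} of a flow $g$ is
\[
  \psi(g)=\frac{\Psi(g)-\Psi(f)}{\|d\|_1}.
\]
It is classical that this does not depend on the choice of $f$. We do not need that fact, which is the case $\varepsilon(g)=0$ of the theorem below.

\section{Welfare under bounded rationality}
\label{sec:welfare}

\subsection{A linear bound on the excess time}

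\begin{thm}
\label{thm:main}
For every finite directed graph $\mathcal G$ there is a constant $K_{\mathcal G}\geq0$ such that, for every network $(\mathcal G,c,d)$, every UE $f$ and every flow $g\in\mathcal F_d$,
\begin{equation}
\label{eq:edges}
  \sum_{e\in\mathcal E}|c_e(g_e)-c_e(f_e)|\leq K_{\mathcal G}\,\varepsilon(g).
\end{equation}
Consequently, every path $P\in\mathcal P_t$ with $g_P>0$ satisfies
\begin{equation}
\label{eq:driver}
  |c_P(g)-m_t(f)|\leq(K_{\mathcal G}+1)\,\varepsilon(g),
\end{equation}
and
\begin{equation}
\label{eq:average}
  |\psi(g)|\leq(K_{\mathcal G}+1)\,\varepsilon(g).
\end{equation}
\end{thm}

The theorem of \citet[Section~3.2]{ml} asserts the existence of constants $L_{\mathcal G}$ and $M_{(\mathcal G,c,d)}$ such that
\begin{align*}
  \psi(g)&\leq L_{\mathcal G}\,\varepsilon(g)+o(\varepsilon(g)),\\
  \psi(g)&\leq M_{(\mathcal G,c,d)}\,\varepsilon(g).
\end{align*}
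Both follow from \eqref{eq:average}, with $L_{\mathcal G}=M_{(\mathcal G,c,d)}=K_{\mathcal G}+1$.

The idea is the following. Write $\delta_e=c_e(g_e)-c_e(f_e)$. Testing the equilibrium conditions against $h=g-f$, as is customary, gives
\begin{equation}
\label{eq:idea}
  \sum_{e\in\mathcal E}|h_e|\,|\delta_e|\leq\varepsilon(g)\sum_{P\in\mathcal P}h_P^+.
\end{equation}
This says little about an edge where $|h_e|$ is comparatively tiny. However, \eqref{eq:idea} remains true for any $h$ that sums to zero on each trip and has the same signs as $g-f$ on paths and on edges. We may therefore choose one $h$ per sign pattern, before the latencies and demand are known.

\begin{exmp}
The Wheatstone network used by \citet{ml} has unit demand from $a$ to $b$, latency $x$ on the edges $av$ and $wb$, latency $1/2$ on $aw$ and $vb$, and latency $0$ on $vw$. Its UE on the paths $avb$, $avwb$, $awb$ is $(1/2,0,1/2)$. Take two disjoint copies, let $u=(-1,2,-1)$, and let $g-f=(\eta_1u,\eta_2u)$ with $\eta_1,\eta_2\in(0,1/2]$. On the edge $av$ of the second copy, \eqref{eq:idea} with $h=g-f$ gives $|\delta_e|\leq2(1+\eta_1/\eta_2)\varepsilon(g)$, and this factor is unbounded. The vector $h=(u,u)$ has the same signs and gives $\sum_e|\delta_e|\leq4\varepsilon(g)$ for all $\eta_1,\eta_2$ at once.
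\end{exmp}

\subsection{Size of the constant}

No constant works for all graphs, as \citet[Section~3.3]{ml} show with chains of Wheatstone networks. Theorem~\ref{thm:main}, like their theorem, only asserts that a constant exists for each graph. If a value is wanted, choosing $h$ by linear programming provides one, which we do not claim to be sharp.

\begin{prop}
\label{prop:explicit}
If $\mathcal G$ has $n$ edges, Theorem~\ref{thm:main} holds with $K_{\mathcal G}=n^{1+n/2}$.
\end{prop}

\section{Consequence for public signals}
\label{sec:signals}

Suppose that the latencies depend on a random state with finitely many values, and are continuous and nondecreasing in each state. A public signal with finitely many messages induces a finitely supported distribution $\tau$ of posterior beliefs. Under the belief $\mu$, drivers face the network $(\mathcal G,c^\mu,d)$ of expected latencies. Let $\Psi^\mu_\epsilon$ be the supremum of the social cost over the $\epsilon$-BRUE of that network. The planner of \citet{ml} minimizes $J_\epsilon(\tau)=\mathbb E_\tau[\Psi^\mu_\epsilon]$. Their asymptotic guarantee for using $J_0$ in place of $J_\epsilon$ now has a version valid for every $\epsilon$.

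\begin{cor}
\label{cor:signals}
For every such $\tau$ and every $\epsilon\geq0$,
\[
  0\leq J_\epsilon(\tau)-J_0(\tau)\leq(K_{\mathcal G}+1)\|d\|_1\epsilon.
\]
In particular, a signal that minimizes $J_0$ also minimizes $J_\epsilon$ up to an additive error of $(K_{\mathcal G}+1)\|d\|_1\epsilon$.
\end{cor}

\section{Conclusion}

The linear bound on the excess time rests on two facts about signs. The latency of an edge can only move in the direction of its load, and a path that carries more traffic under one flow than under another is in use under the former. The graph enters only through its finite list of sign patterns, which explains why the constant does not depend on latencies or demand. We have not determined how fast the best constant grows with the graph: it lies between the linear lower bound of \citet{ml} and the upper bound given by Proposition~\ref{prop:explicit}.

\appendix
\section{Proofs}

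\begin{pf}\emph{(of Theorem~\ref{thm:main})}
Call $h\in\mathbb R^{\mathcal P}$ a \emph{rerouting} if $\sum_{P\in\mathcal P_t}h_P=0$ for every trip $t$. Its \emph{pattern} is the list of the signs, in $\{-1,0,1\}$, of all the $h_P$ and all the $h_e$. For each of the finitely many patterns that occur, fix one rerouting with that pattern, scaled by a positive factor so that $|h_e|\geq1$ whenever $h_e\neq0$. Let $K_{\mathcal G}$ be the largest value of $\sum_Ph_P^+$ among these representatives. It depends on $\mathcal G$ only.

Now take a network, a UE $f$ and a flow $g$. Then $g-f$ is a rerouting; let $h$ be the representative of its pattern. If $\delta_e=c_e(g_e)-c_e(f_e)$ is nonzero, then by monotonicity of $c_e$ it has the sign of $g_e-f_e$, hence that of $h_e$. Therefore
\begin{align*}
  \sum_{e}|\delta_e|\leq\sum_{e}h_e\delta_e
  &=\sum_{P}h_P\bigl(c_P(g)-c_P(f)\bigr)\\
  &=\sum_{P}h_P\bigl(r_P(g)-r_P(f)\bigr),
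\end{align*}
where the last equality holds because $h$ sums to zero on each trip. Consider a term of the last sum, recalling that regrets are nonnegative.
\begin{itemize}
\item If $h_P>0$, then $g_P>f_P\geq0$, so $r_P(g)\leq\varepsilon(g)$ and the term is at most $h_P\,\varepsilon(g)$.
\item If $h_P<0$, then $f_P>g_P\geq0$, so $r_P(f)=0$ and the term is at most $0$.
\end{itemize}
The sum is thus at most $\varepsilon(g)\sum_Ph_P^+\leq K_{\mathcal G}\,\varepsilon(g)$, which proves \eqref{eq:edges}.

By \eqref{eq:edges}, the time of every path, and hence every minimum $m_t$, changes by at most $K_{\mathcal G}\,\varepsilon(g)$ between $f$ and $g$. For $P\in\mathcal P_t$ with $g_P>0$, the time $c_P(g)$ is within $\varepsilon(g)$ of $m_t(g)$, so \eqref{eq:driver} follows. Finally, $\Psi(f)=\sum_td_tm_t(f)$ because $f$ is a UE, so
\[
  \psi(g)=\sum_{t\in\mathcal T}\sum_{P\in\mathcal P_t}\frac{g_P}{\|d\|_1}\bigl(c_P(g)-m_t(f)\bigr).
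\]
This is an average of the differences bounded in \eqref{eq:driver}, which proves \eqref{eq:average}.
\end{pf}

\begin{pf}\emph{(of Proposition~\ref{prop:explicit})}
Let $x=g-f$ and $\mathcal E'=\{e\colon x_e\neq0\}$. We may assume that $\mathcal E'$ is nonempty, since otherwise the left side of \eqref{eq:edges} vanishes. The preceding proof gives $\sum_e|\delta_e|\leq\varepsilon(g)\sum_Ph_P^+$ for any rerouting $h$ such that
\begin{enumerate}
\item[(i)] each nonzero $h_P$ has the sign of $x_P$, and
\item[(ii)] $\sign(x_e)\,h_e\geq1$ for all $e\in\mathcal E'$.
\end{enumerate}
It suffices to find such an $h$ with $\sum_Ph_P^+\leq n^{1+n/2}$.

Let $I$ be the set of pairs $(P,Q)$ of paths of a common trip with $x_P>0>x_Q$. For $\lambda\in\mathbb R_+^I$, put
\[
  h(\lambda)=\sum_{(P,Q)\in I}\lambda_{PQ}(\mathbf e_P-\mathbf e_Q),
\]
where $(\mathbf e_P)$ is the standard basis of $\mathbb R^{\mathcal P}$. This rerouting satisfies (i), and $\sum_Ph(\lambda)_P^+=\|\lambda\|_1$. Condition (ii) reads $B\lambda\geq\mathbf 1$ for a matrix $B\in\{-1,0,1\}^{\mathcal E'\times I}$.

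Choosing $\lambda_{PQ}=x_P|x_Q|/\sum_{R\in\mathcal P_t}x_R^+$, where $t$ is the trip of $P$ and $Q$, gives $h(\lambda)=x$. A large multiple of this $\lambda$ therefore satisfies (ii). The polyhedron $\{\lambda\geq0\colon B\lambda\geq\mathbf 1\}$ is thus nonempty, and as it contains no line, it has a vertex $\lambda^*$. The $k\geq1$ nonzero coordinates of $\lambda^*$ solve a system $B'y=\mathbf 1$, where $B'$ is a nonsingular $k\times k$ submatrix of $B$. In particular, $k\leq n$. By Cramer's rule, each of these coordinates is a ratio of two $k\times k$ determinants with entries in $\{-1,0,1\}$. The denominator is a nonzero integer, and the numerator is at most $k^{k/2}$ in absolute value by Hadamard's inequality. Hence $\|\lambda^*\|_1\leq k^{1+k/2}\leq n^{1+n/2}$.
\end{pf}

\begin{pf}\emph{(of Corollary~\ref{cor:signals})}
A UE is an $\epsilon$-BRUE, so $\Psi_0^\mu\leq\Psi_\epsilon^\mu$. Applying \eqref{eq:average} to $(\mathcal G,c^\mu,d)$ gives $\Psi_\epsilon^\mu\leq\Psi_0^\mu+C$, where $C=(K_{\mathcal G}+1)\|d\|_1\epsilon$. Taking expectations proves the first claim. If $\tau^*$ minimizes $J_0$, then every competing $\tau$ satisfies
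\[
  J_\epsilon(\tau^*)\leq J_0(\tau^*)+C\leq J_0(\tau)+C\leq J_\epsilon(\tau)+C.
\]
\end{pf}

\end{document}
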